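# THE STORAGE OF POSITIVE DEFINITE HEREDITARY QUASI-NEWTON METHODS WITH ARBITRARY STEPS

Claude

*Autonomous unpublished manuscript*

The quasi-Newton methods of Davidon and Lukšan use one auxiliary vector to combine positive definiteness with the preservation of all earlier quasi-Newton conditions, but they do not always succeed. We determine the storage which these two properties require when the steps are arbitrary and no bound on the Hessian is known. We consider piecewise smooth methods in exact real arithmetic which have both properties for almost all strictly convex quadratic functions of $n\ge5$ variables and almost all steps. The least number of reals that such a method can carry between iterations is exactly $\lfloor n(2n-1)/3\rfloor$, the equivalent of a symmetric matrix and about $n/6$ vectors. Allowing $t$ independent conditions to be violated saves at most $5tn$ numbers. We also give an algorithm which has both properties for all such functions and steps, uses $O(n^2)$ operations per step, and exceeds the least storage by less than one vector.

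## 1. INTRODUCTION

Consider a quadratic function of $n\ge2$ variables with a symmetric positive definite Hessian $G$. A step $d$ changes its gradient by $y=Gd$. Davidon [3] introduced rank-two updates which recover $G^{-1}$ without exact line searches, and Lukšan [6] brought them to the form

$$u^+=\beta u-\alpha v,\qquad H^+=H+\frac1\beta\left(vv^T-\varphi\,u^+(u^+)^T\right),\tag{1.1}$$

where $v=d-Hy$, $\alpha=u^Ty$, $\beta=v^Ty$, and $\varphi$ is a free parameter.

Let the columns of $S$ and $Y$ be the earlier steps and gradient changes, and suppose that $HY=S$ and $Y^Tu=0$. Then $Y^Tv=Y^Td-S^Ty=0$ and $y^Tu^+=0$, so both relations extend to the new pair. Thus (1.1) is *hereditary*: it preserves all earlier quasi-Newton conditions, whatever the direction of $d$.

The rank-one update ($\varphi=0$) is hereditary without any auxiliary vector. What the vector $u$ provides is a parameter with which one can try to keep $H^+$ positive definite. Lukšan [6, Theorem 2.1] determined when this is possible. When it is not, his algorithm resets $u$ or changes to another formula, and heredity is given up. We ask how much storage would make such a fallback unnecessary.

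We allow arbitrary steps. They occur, for example, when the linear term of the function changes between iterations while $G$ remains the same, since the quasi-Newton direction can then be any vector.

A *record* of length $k\le n$ is a pair $(S,Y)$, where $S=[d_1,\dots,d_k]$ has rank $k$ and $Y=GS$ for some symmetric positive definite $G$. The records of length $k$ form a manifold $\mathcal D_k$ (Lemma 3.1). The words "almost all" refer to Lebesgue measure on the pairs $(G,S)$. A *method with storage $N$* is a recurrence

$$\sigma_k=\Phi_k(\sigma_{k-1},d_k,y_k),\qquad H_k=\Psi_k(\sigma_k),\tag{1.2}$$

where $\sigma_0$ is fixed and the state $\sigma_k$ consists of at most $N$ real numbers and finitely many integers. Neither the integers nor the working space used within an update are counted.

All methods are assumed *piecewise smooth*. This means that $\sigma_k$ and $H_k$ are continuously differentiable functions of the record on an open dense subset of $\mathcal D_k$, the integers being locally constant there. The assumption prevents the packing of many numbers into the digits of one. It holds for every program with a bounded number of arithmetic operations, square roots and comparisons, because such a program computes a semialgebraic function.

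A method has *defect at most $t$* if, for every $k\le n$ and almost all records of length $k$,

$$H_k\text{ is symmetric positive definite},\qquad \operatorname{rank}(H_kY-S)\le t.\tag{1.3}$$

Let $N(n,t)$ be the least storage of such a method. We shall prove that

$$N(n,0)=\max\left\{\frac{n(n+1)}2,\ \left\lfloor\frac{n(2n-1)}3\right\rfloor\right\},\tag{1.4}$$

where the second term is the maximum for $n\ge5$. For integers $0\le t\le n$ we shall prove that

$$\left\lfloor\frac{n(2n-1)}3\right\rfloor-5tn\ \le\ N(n,t)\ \le\ \max\left\{\frac{n(n+1)}2,\ \frac{(4n+1-2t)^2}{24}\right\}.\tag{1.5}$$

In particular, a positive definite method which stores one symmetric matrix and a fixed number of vectors must lose a number of conditions proportional to $n$, on a set of data which is not null.

The termination of Davidon's methods was studied by Powell [8], and his projections by Schnabel [9]. Positive definite matrices which satisfy many quasi-Newton conditions are well known when the earlier pairs are kept; see Gower and Gondzio [5]. For steps confined to the Krylov subspaces of one quadratic function, Ansari-Önnestam and Forsgren [2] showed that curvature information on two directions suffices for finite termination. Our lower bound does not concern that case. Lower bounds on the memory of optimization algorithms, such as [7], relate storage to the number of oracle calls. We know of no earlier result which shows that positive definiteness and heredity together need substantially more than one symmetric matrix. The technique of bounding the number of transmitted reals by the rank of a derivative goes back to Abelson [1].

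Section 2 shows that no choice of parameters rescues (1.1). Section 3 contains the lower bounds and Section 4 a method which attains (1.4). Section 5 gives an algorithm in product form, from which the upper bound in (1.5) follows.

## 2. ANALYSIS OF THE METHODS WITH ONE AUXILIARY VECTOR

One might hope to avoid the fallback by a far-sighted choice of $\varphi$ in earlier iterations. The following elementary identity, for which we claim no novelty, shows that this choice has little influence.

**Lemma 2.1.** Let $(H_k,u_k)$ and $(\tilde H_k,\tilde u_k)$ be generated by (1.1) from the same initial values and the same pairs $(d_k,y_k)$, with arbitrary parameters and nonzero denominators. Then $\tilde u_k=u_k$, and $\tilde H_k-H_k$ is a multiple of $u_ku_k^T$.

**Proof.** Suppose that $\tilde u=u$ and $\tilde H=H+cuu^T$. Then $\tilde v=v-c\alpha u$ and $\tilde\beta=\beta-c\alpha^2$. Hence $\tilde u^+=\tilde\beta u-\alpha\tilde v=u^+$ and

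$$cuu^T+\frac{\tilde v\tilde v^T}{\tilde\beta}-\frac{vv^T}{\beta}=\frac{c}{\beta\tilde\beta}\,u^+(u^+)^T.$$

The terms containing the parameters are also multiples of $u^+(u^+)^T$, and induction completes the proof. $\square$

**Theorem 2.1.** Let $n\ge4$ and $H_0=I$. There is a nonempty open set of data $(G,d_1,d_2)$, with $G$ in any prescribed neighbourhood of $I$, on which the matrix $H_2$ given by (1.1) is undefined or has a negative eigenvalue, for every initial vector $u_0$ and every choice of parameters.

**Proof.** Let $e_i$ be the coordinate vectors, $0<\eta<1$ and $\mu=\sqrt{1+\eta}$. Take

$$G^{-1}=I+\eta\operatorname{diag}(1,-1,1,-1,0,\dots,0),\qquad y_1=e_1+\mu e_2,\qquad y_2=e_3+\mu e_4.$$

For $\varphi=0$ we obtain $v_1=\eta(e_1-\mu e_2)$, $v_2=\eta(e_3-\mu e_4)$ and $\beta_1=\beta_2=-\eta^2$. Thus $H_2$ has the double eigenvalue $-1-\eta$. For all nearby data the denominators remain nonzero and two eigenvalues remain negative. By Lemma 2.1, other parameters change $H_2$ by a matrix of rank at most one, so a negative eigenvalue remains. $\square$

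## 3. LOWER BOUNDS FOR THE STORAGE

If two records lead to the same state, every later matrix of a hereditary method must satisfy the conditions of both. We shall find new pairs which are compatible with convexity for either record, but not for both together. Since the method may fail on a null set, we work with tangent vectors in place of differences of records.

**Lemma 3.1.** Let $\mathcal C_k$ be the set of pairs $(S,Y)$ of $n\times k$ matrices such that $Y$ has rank $k$ and $S^TY$ is symmetric.

(a) $\mathcal C_k$ is a manifold of dimension $2nk-k(k-1)/2$. Each of its elements satisfies $S=AY$ for some symmetric $A$.

(b) $\mathcal D_k$ is the open subset of $\mathcal C_k$ on which $S^TY$ is positive definite. If $(S,Y)\in\mathcal D_k$ and the columns of $U$ span the orthogonal complement of the range of $Y$, then

$$H=S(S^TY)^{-1}S^T+UU^T\tag{3.1}$$

is positive definite and $HY=S$.

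(c) The map $(G,S)\mapsto(S,GS)$ is a submersion onto $\mathcal D_k$.

**Proof.** (a) Since $Y$ has full rank, the derivative of $S^TY-Y^TS$ with respect to $S$ maps onto the skew-symmetric matrices. This gives the first assertion. If $WY=I$, we can take $A=SW+W^TS^T-W^TS^TYW$.

(b) Every record has $S^TY=S^TGS$ positive definite. Conversely, let $S^TY$ be symmetric positive definite. The matrix (3.1) is positive semidefinite and $HY=S$. If $x^THx=0$, then $x=Ya$ and $S^TYa=0$, so $x=0$. Thus $G=H^{-1}$ generates the pair.

(c) A tangent vector $(\dot S,\dot Y)$ makes $\dot S^TY+S^T\dot Y$ symmetric, and hence also $S^T(\dot Y-G\dot S)$. By (a), $\dot Y-G\dot S=\dot GS$ for some symmetric $\dot G$. $\square$

Formula (3.1) is known; see [2, Lemma A.1] for its analogue for the Hessian. By (c), "almost all" has its usual meaning on the manifold $\mathcal D_k$. Moreover, a polynomial which is nonzero at one record is nonzero at almost all records, since it is a nonzero polynomial in $(G,S)$.

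**Lemma 3.2.** Let $f$ be a continuously differentiable map of constant rank on a nonempty open set $\mathcal O\subset\mathcal D_j$. Suppose that on $\mathcal O$ the matrix $H_j$ depends only on the value of $f$ and satisfies (1.3) almost everywhere. Then there is a record $(S,Y)\in\mathcal O$ at which $H_j$ is positive definite and

$$\operatorname{rank}\,[\,H_jY-S,\ H_j\dot Y-\dot S\,]\le2t$$

for every tangent vector $(\dot S,\dot Y)$ in the kernel of the derivative $f'$.

**Proof.** By the constant rank theorem there are $C^1$ coordinates $(a,b)$, ranging over a box, such that $f$ depends only on $a$ and $\ker f'$ is the tangent space of the slice $a=\text{const}$. By Fubini's theorem, (1.3) holds almost everywhere on some slice. On this slice $H_j$ is a constant positive definite matrix. The rank condition is closed, so it holds on the whole slice.

Take a point of the slice and a curve in the slice through it, with velocity $(\dot S,\dot Y)$. Put $R(\tau)=H_jY(\tau)-S(\tau)$. The matrix $[R(0),\,(R(\tau)-R(0))/\tau]$ has rank at most $2t$, and so has its limit as $\tau\to0$. $\square$

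We shall use the integers

$$N_k=\frac{k(4n-3k-1)}2=\frac{n(2n-1)}3-\frac{(4n-1-6k)^2-1}{24}.\tag{3.2}$$

The number $4n-1-6k$ is odd, and it equals $-1$, $1$ or $3$ when $k=\lfloor2n/3\rfloor$. Hence this $k$ maximizes $N_k$, and the maximum is $\lfloor n(2n-1)/3\rfloor$.

We also need the theorem of Flanders [4]: a linear space of real $r\times k$ matrices, $r\le k$, all of rank at most $\rho$, has dimension at most $\rho k$. For $t=0$ only the trivial case $\rho=0$ is used.

**Theorem 3.1.** A piecewise smooth method with storage $N$ and defect at most $t$ satisfies

$$N\ge\lfloor n(2n-1)/3\rfloor-5tn.$$

If $t=0$, it also satisfies $N\ge n(n+1)/2$.

**Proof.** Put $k=\lfloor2n/3\rfloor$ and $q=2t+1$, and note that $1\le n-k\le k$. If $k+q>n$, then $2t\ge n/3$ and the first assertion is trivial. Assume therefore that $k+q\le n$.

(a) *Variations of the record which the method does not see.* Write $H=H_k$ and $E=S-HY$. By successive restrictions we find a nonempty open set $\mathcal O\subset\mathcal D_k$ on which:

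- $\sigma_k$ and $H$ are continuously differentiable and the stored integers are constant;
- $H$ is symmetric positive definite and $E$ has constant rank $t_0\le t$;
- the map $f=(\sigma_k,\,E,\,Y^TE)$ has constant rank.

The matrix $Y^TE$ is symmetric and vanishes on $\ker E$. Hence $(E,Y^TE)$ lies in a manifold of dimension

$$t_0(n+k-t_0)+t_0(t_0+1)/2\le t(n+k).$$

The matrices $H$, $E$ and $Y^TE$ are constant on the level sets of $f$. Therefore every $(\dot S,\dot Y)\in\ker f'$ satisfies

$$\dot S=H\dot Y,\qquad\dot Y^TE=0.\tag{3.3}$$

So we can identify $\ker f'$ with a space $\mathcal T$ of matrices $\dot Y$, and

$$\dim\mathcal T\ge2nk-k(k-1)/2-N-t(n+k).\tag{3.4}$$

(b) *Extensions.* An extension of $(S,Y)\in\mathcal O$ is a pair $(S_1,Y_1)$ of $n\times q$ matrices such that $([S,S_1],[Y,Y_1])\in\mathcal C_{k+q}$. No definiteness is required. On the open subset of $\mathcal C_{k+q}$ so obtained, consider the map $\tilde f=(f,S_1,Y_1)$. Differentiating $S^TY_1=Y^TS_1$ and using (3.3), we identify $\ker\tilde f'$ with

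$$\mathcal K=\{\dot Y\in\mathcal T:\ \dot Y^TV=0\},\qquad V=S_1-HY_1.$$

Choose the record in $\mathcal O$ and its extension so that $\dim\mathcal K$ is as small as possible.

We may assume in addition that $S_1^TY_1$ is negative definite. To see this, keep the record fixed. By Lemma 3.1(a) its extensions are the pairs $(AY_1,Y_1)$, where $[Y,Y_1]$ has full rank and $A$ lies in the affine space of symmetric solutions of $AY=S$. The matrix $V=(A-H)Y_1$ is polynomial in $(A,Y_1)$, so the least dimension is attained on a dense set of pairs $(A,Y_1)$. The pairs for which $[Y,Y_1]$ has full rank and $Y_1^TAY_1$ is negative definite form an open set. This set is not empty: take $Y_1$ with orthonormal columns orthogonal to those of $Y$, and replace $A$ by $A-cY_1Y_1^T$ with $c$ large.

We claim that

$$\dim\mathcal K\le k^2+3tk.\tag{3.5}$$

Suppose that this is false.

(c) *Concealing the negative curvature.* Let the columns of $U$ be a basis of the orthogonal complement of the range of $Y$. The matrices $U^T\dot Y$, $\dot Y\in\mathcal K$, form a space of dimension greater than $3tk$. By Flanders' theorem one of them has rank at least $3t+1$. Fix this $\dot Y$.

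The space $\{\dot Ya+Yb:\ Eb=0\}$ has dimension at least $(3t+1)+(k-t)=k+q$. Imposing $k$ further linear conditions, we find an $n\times q$ matrix of rank $q$,

$$X=\dot YP+YQ,\qquad\text{with}\quad EQ=0,\quad S^TX=0.$$

We have $E^TY=Y^TE$ and $V^TY=Y_1^TE$. These identities, (3.3) and $V^T\dot Y=0$ give

$$E^TX=0,\qquad V^TX=0,\qquad Y^THX=(S-E)^TX=0,\qquad HX=\dot SP+SQ.\tag{3.6}$$

Put $S_\lambda=S_1+\lambda HX$ and $Y_\lambda=Y_1+\lambda X$. By (3.6),

$$[S,S_\lambda]^T[Y,Y_\lambda]=\begin{bmatrix}S^TY&S^TY_1\\ Y_1^TS&\ S_1^TY_1+\lambda(Y_1^THX+X^THY_1)+\lambda^2X^THX\end{bmatrix}.$$

This matrix is symmetric. Since $S^TY$ and $X^THX$ are positive definite, it is positive definite for large $\lambda$. Fix such a $\lambda$. Then $h^*=([S,S_\lambda],[Y,Y_\lambda])$ belongs to $\mathcal D_{k+q}$.

(d) *The contradiction.* Since $S_\lambda-HY_\lambda=V$, the kernel of $\tilde f'$ at $h^*$ is again $\mathcal K$. Its dimension is the least possible, so $\tilde f$ has constant rank near $h^*$. Hence $(\dot S,\dot Y)$ extends to a continuous field of vectors in $\ker\tilde f'$ near $h^*$.

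For a record $([S,S_2],[Y,Y_2])$ near $h^*$, define

$$S_3=S_2-\lambda(\dot SP+SQ),\qquad Y_3=Y_2-\lambda(\dot YP+YQ),$$

with $P$, $Q$ and $\lambda$ fixed. At $h^*$ these matrices equal $S_1$ and $Y_1$. Thus, throughout a neighbourhood of $h^*$,

$$c^TS_3^TY_3c<0\quad\text{for all }c\ne0.\tag{3.7}$$

By (1.2), the matrix $H^+=H_{k+q}$ depends only on the value of $\tilde f$. We have

$$H^+Y_3-S_3=(H^+Y_2-S_2)-\lambda(H^+\dot Y-\dot S)P-\lambda(H^+Y-S)Q.$$

By Lemma 3.2, the neighbourhood contains a record at which $H^+$ is positive definite and this matrix has rank at most $2t$. It has $2t+1$ columns, so $H^+Y_3c=S_3c$ for some $c\ne0$. Then $c^TS_3^TY_3c=(Y_3c)^TH^+(Y_3c)\ge0$, contrary to (3.7). This proves (3.5).

(e) *The count.* Since $\dim\mathcal K\ge\dim\mathcal T-kq$, inequalities (3.4) and (3.5) give

$$N\ge N_k-t(n+6k)\ge\lfloor n(2n-1)/3\rfloor-5tn.$$

Finally let $t=0$. Apply Lemma 3.2 to $f=\sigma_n$ on an open set where it is continuously differentiable and has constant rank. At the record obtained, all vectors of $\ker f'$ satisfy $\dot S=H_n\dot Y$, so $\dim\ker f'\le n^2$. Hence $N\ge\dim\mathcal D_n-n^2=n(n+1)/2$. $\square$

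For $t=0$ the quadratic function which defeats the method can be taken arbitrarily close to the method's own current model. This gives a local form of the bound.

**Theorem 3.2.** Let $\mathcal G$ be an open set of symmetric positive definite matrices and $k=\lfloor2n/3\rfloor$. Suppose that a piecewise smooth method satisfies (1.3) with $t=0$ for almost all records generated by matrices $G\in\mathcal G$. Suppose also that $H_k^{-1}\in\mathcal G$ on a nonempty open set of such records of length $k$. Then its storage is at least $\lfloor n(2n-1)/3\rfloor$.

**Proof.** Repeat the preceding proof with $\mathcal O$ inside the given open set. Condition (1.3) is used only on $\mathcal O$ and near $h^*$. The records generated by $\mathcal G$ form an open set by Lemma 3.1(c), so it suffices to show that $h^*$ is one of them for large $\lambda$.

Now $E=0$, and $V$, $X$, $Y_1$ are vectors. We have $V^TY=0$ and $V^TY_\lambda=V^TY_1$. Since $S^TX=0$ and $X\neq0$, the vector $X$ is not in the range of $Y$. Hence the shortest vector $z$ with $Y^Tz=0$ and $Y_\lambda^Tz=1$ tends to zero as $\lambda\to\infty$. The symmetric matrix

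$$A=H+Vz^T+zV^T-(V^TY_1)\,zz^T$$

satisfies $AY=S$ and $AY_\lambda=S_\lambda$, and it tends to $H$. Thus $A^{-1}\in\mathcal G$ for large $\lambda$. $\square$

The second hypothesis holds, for example, if $\mathcal G$ is a neighbourhood of $H_0^{-1}$ and the method obeys an estimate $\|H_k^{-1}-G\|\le c\,\|H_0^{-1}-G\|$ there.

This hypothesis cannot be omitted. If $G^{-1}-H_0$ is known to be positive definite, the rank-one update has $\beta>0$ along every record, so it is positive definite and hereditary with storage $n(n+1)/2$. But $H_k-H_0$ is then singular for $k<n$, and $H_k^{-1}$ lies on the boundary of the admitted set of Hessians.

## 4. A METHOD WITH THE LEAST STORAGE

Call two records equivalent if they differ by multiplication of $S$ and $Y$ on the right by the same nonsingular matrix. An equivalence class of length $k$ depends on $N_k+k$ parameters. We save $k$ of them by storing a *longer* record, which contains one fictitious pair. The method then does not know which conditions are the true ones, but the next step reveals them.

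**Theorem 4.1.** There is a piecewise smooth method with defect zero whose state consists of $N_k$ real numbers for $1\le k<n$, and of $n(n+1)/2$ real numbers for $k=n$.

**Proof.** (a) *The fictitious pair.* Let $(S,Y)\in\mathcal D_k$ with $1\le k<n$. Denote by $S_0$ and $Y_0$ the first $k$ rows of $S$ and $Y$, and put

$$e=e_{k+1},\qquad R=I-S(S^TY)^{-1}Y^T,\qquad\pi=e^TRe.$$

We assume that

$$\pi\det S_0\det Y_0\ne0.\tag{4.1}$$

This holds for $S=Y=[e_1,\dots,e_k]$, and hence for almost all records. Define

$$\hat d=Re,\qquad\hat y=\theta R^Te,\qquad\theta=\frac{(\det S_0)^2}{\pi\det(S^TY)}.$$

These vectors depend only on the equivalence class of the record. Since $Y^TR=0$, $RS=0$ and $R^2=R$, we have $Y^T\hat d=0$, $S^T\hat y=0$ and $\hat y^T\hat d=\theta\pi>0$. Therefore $\hat S=[S,\hat d]$ and $\hat Y=[Y,\hat y]$ form a record, with

$$\det(\hat S^T\hat Y)=(\det S_0)^2.$$

The ranges of $\hat S$ and $\hat Y$ are those of $[S,e]$ and $[Y,e]$.

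(b) *The state.* We store the matrix $\hat M=\hat S(\hat S^T\hat Y)^{-1}\hat S^T$ and the range $\hat{\mathcal Y}$ of $\hat Y$, as follows.

The first $k+1$ rows of $\hat S$ have determinant $\det S_0$, because $\hat d-e$ lies in the range of $S$. Hence the leading principal minor of order $k+1$ of $\hat M$ equals 1. Consequently $\hat M=LL^T$, where $L$ is a lower trapezoidal $n\times(k+1)$ matrix whose diagonal entries are positive and have product 1. We have $e=La$ for some $a$, and the first $k$ rows of this equation give $a_1=\dots=a_k=0$. So the last column of $L$ equals $e/(L_{11}\cdots L_{kk})$. Only the first $k$ columns need be stored, and they take $nk-k(k-1)/2$ numbers.

Since $\det Y_0\ne0$, the space $\hat{\mathcal Y}$ has a unique basis whose first $k+1$ rows form the unit matrix. Its last vector is $e$. The other vectors take $k(n-k-1)$ numbers. The total is $N_k$.

The method returns $H_k=\hat M+\Pi$, where $\Pi$ is the orthogonal projection on the orthogonal complement of $\hat{\mathcal Y}$. By Lemma 3.1(b), $H_k$ is positive definite and $H_k\hat Y=\hat S$. In particular $H_kY=S$.

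(c) *The update.* For the next pair $(d,y)$ compute $v=d-H_ky$. Then

$$Y^Tv=Y^Td-S^Ty=0,\qquad\hat y^Tv=\hat y^Td-\hat d^Ty.$$

The second expression is a rational function of the extended record. It equals 1 for $S=Y=[e_1,\dots,e_k]$, $d=2e$, $y=e$. Hence it is nonzero for almost all records, and then

$$\operatorname{range}Y=\{x\in\hat{\mathcal Y}:\ x^Tv=0\}.$$

Any basis $Y'$ of this space gives a record $(H_kY',Y')$ equivalent to $(S,Y)$. We append $(d,y)$ to it. If $k+1<n$, we form the new state by (a) and (b). If $k+1=n$, the record determines $G^{-1}$, which we store and return. The first state is formed directly from the first pair.

Only finitely many null sets have been excluded, and on them the state and the matrix can be given any fixed values. All the maps are semialgebraic, so the method is piecewise smooth. $\square$

Theorems 3.1 and 4.1, together with (3.2), prove (1.4).

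## 5. AN ALGORITHM IN PRODUCT FORM

The method of Section 4 shows that the bound is exact, but it divides by quantities which may vanish. We now implement the known splitting (3.1) so that no exceptional data occur and little storage is wasted. The matrix is kept as

$$H=LL^T+UU^T,$$

where $L$ is lower trapezoidal and the columns $u_i$ of $U$ take the place of the single vector $u$ in (1.1). An integer $t$, $0\le t\le n$, specifies the admitted defect.

**Algorithm 5.1.**

- *Step 1:* Let $L$ have no columns. Set $U:=I$ and $k:=0$.
- *Step 2:* Read the next pair $(d,y)$ and set $k:=k+1$. Compute $v:=d-L(L^Ty)$ and $\beta:=v^Ty$.
- *Step 3:* Append the column $v/\sqrt\beta$ to $L$. Annihilate its first $k-1$ entries by plane rotations with columns $1,\dots,k-1$, in this order. If $k>n-t$, go to Step 6.
- *Step 4:* Let $\bar y$ be the vector $y$ with its first $t$ components replaced by zeros. Compute $\alpha_i:=u_i^T\bar y$ and find $p$ for which $|\alpha_p|$ is largest. If $\alpha_p=0$, stop.
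- *Step 5:* Set $u_i:=u_i-(\alpha_i/\alpha_p)u_p$ for $i\ne p$, and delete the column $u_p$.
- *Step 6:* The current matrix is $H_k=LL^T+UU^T$. If $k<n$, go to Step 2.

**Theorem 5.1.** Algorithm 5.1 has defect at most $t$, and its storage is at most

$$\max\{n(n+1)/2,\ (4n+1-2t)^2/24\}.$$

An update, or a multiplication of a vector by $H_k$, takes $O(n^2)$ operations. If $t=0$, then $H_k$ is positive definite and $H_kY=S$ for *every* record, and the storage is at most $\lfloor n(2n+1)/3\rfloor$.

**Proof.** Suppose that $LL^T=S(S^TY)^{-1}S^T$ before Step 2. Then $\beta$ is the Schur complement of $S^TY$ in $[S,d]^T[Y,y]$, so $\beta>0$. By block inversion, adding $vv^T/\beta$ gives the same formula for the extended record. The rotations do not change $LL^T$. Thus the formula holds throughout.

Let $\bar Y$ have the columns $\bar y$. As long as the algorithm has not stopped, the columns of $U$ are a basis of the orthogonal complement of the range of $\bar Y$. Hence

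$$H_kY-S=UU^T(Y-\bar Y),$$

and this matrix has rank at most $t$.

Consider the condition

$$\operatorname{rank}(S^T\bar Y)=\min(k,n-t).\tag{5.1}$$

For $t=0$ it holds for every record. For $t>0$ it holds for $S=Y=[e_n,\dots,e_{n-k+1}]$, and hence for almost all records. Since $\operatorname{rank}\bar Y\le\min(k,n-t)$, condition (5.1) implies that $S^T$ is injective on the range of $\bar Y$. A vector $x$ with $x^TH_kx=0$ lies in this range and satisfies $S^Tx=0$, so $H_k$ is positive definite. For $k\le n-t$, condition (5.1) also shows that the columns of $\bar Y$ are independent, so the algorithm does not stop in Step 4.

The matrix $L$ takes $nk-k(k-1)/2$ numbers. The columns $e_1,\dots,e_t$ of $U$ never change, and its other columns vanish in the first $t$ rows. For $k\le n-t$ these other columns contain a unit submatrix of order $n-t-k$, because Step 5 spoils only the row of this submatrix which belongs to $u_p$. The positions of its rows are stored as integers, and $k(n-t-k)$ real entries remain. The total is

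$$k(4n+1-2t-3k)/2\le(4n+1-2t)^2/24.$$

For $k>n-t$ only $L$ is stored. When $t=0$, the total is an integer not exceeding $n(2n+1)/3+1/24$, so it is at most $\lfloor n(2n+1)/3\rfloor$. Finally, each update consists of $O(n)$ operations on vectors, and so does a multiplication by $H_k$. $\square$

This completes the proof of (1.5). For $t=0$, a step which depends linearly on the earlier ones gives $v=0$ and can be skipped, since its quasi-Newton condition already holds.

**Corollary 5.1.** A piecewise smooth method with storage $n(n+1)/2+mn$ and defect at most $t$ satisfies

$$t\ge(n-6m-6)/30.$$

On the other hand, defect at most $\lceil(2-\sqrt3)\,n\rceil$ is attainable with storage $n(n+1)/2$.

**Proof.** Theorem 3.1 gives $5tn\ge n(n-5)/6-mn-1/3$, which implies the first assertion because $n\ge2$. If $(2-\sqrt3)n\le t\le n$, then $(4n+1-2t)^2\le(\sqrt{12}\,n+1)^2\le12n(n+1)$, and Theorem 5.1 applies. $\square$

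Table 1 compares these storage requirements with the figure $n(n+19)/2$ quoted in [6], which includes nine working vectors.

**Table 1.**

| $n$ | One symmetric matrix | Algorithm of [6] | Least storage $N(n,0)$ | Algorithm 5.1, $t=0$ |
|---|---|---|---|---|
| 5 | 15 | 60 | 15 | 18 |
| 6 | 21 | 75 | 22 | 26 |
| 60 | 1830 | 2370 | 2380 | 2420 |
| 100 | 5050 | 5950 | 6633 | 6700 |
| 1000 | 500500 | 509500 | 666333 | 667000 |

## 6. CONCLUSION

For arbitrary steps, the fallback in Lukšan's algorithm cannot be removed by a better choice of the parameter. For large $n$ it cannot be removed by any piecewise smooth update with a fixed number of further vectors either. For $n\ge5$, positive definiteness and heredity for almost all data together cost exactly $\lfloor n(n-5)/6\rfloor$ numbers more than one symmetric matrix.

Two gaps remain. The bounds (1.5) do not determine the exact saving for $t>0$. Also, if success is required for all records, we locate the least storage only between $N(n,0)$ and $\lfloor n(2n+1)/3\rfloor$. All results concern exact arithmetic, and the numerical behaviour of Algorithm 5.1 has not been tested.
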